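# The Price of Structure in Model Reduction of Interconnected Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states each subsystem must retain when a stable interconnection of stable linear subsystems is reduced with its structure intact. We first assume a low-order abstraction of the closed-loop maps between the external signals and the subsystem ports. If the subsystems and their coupling are contractive, as in passive networks in scattering form, each subsystem needs no more states than this abstraction. Stability is preserved, and the error is at most a gain factor times the sum of the neglected closed-loop Hankel singular values. No block-diagonal Gramians are required. The result extends to every stable interconnection, with a larger gain factor and additional states whose number is independent of the accuracy.

We then assume only an abstraction of the external transfer function $T$, and a static interconnection. A common frequency warping of the subsystems achieves a small additional error $\varepsilon$ with $O(m\varepsilon^{-1}\log(\kappa/\varepsilon))$ states per subsystem. Here $m$ bounds the number of ports per subsystem, $\kappa$ is a condition number, and the constant depends only on the abstraction. This rate is optimal in the worst case over interconnections that realize $T$ together with extra channels of zero response. For every nonconstant $T$ and reduced subsystems of bounded gain, we determine the worst-case order within a factor $27/4$, as $\varepsilon\to0$ and $\log\kappa/\log(1/\varepsilon)\to\infty$.

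## 1. Introduction

Models of machines, circuits and power grids are assembled from subsystem models. When the assembly is too large to work with, one would like to reduce the subsystems and keep the way they are connected. Without this requirement, the necessary order is well understood: $r$ states give an error of at most twice the sum of the neglected Hankel singular values [11].

Structure-preserving methods lack a comparable general statement. Balancing the diagonal blocks of the closed-loop Gramians [4, 5] guarantees neither stability nor accuracy. The error bounds of [4, 6] need block-diagonal solutions of matrix inequalities, which may not exist. Bounds based on open-loop reduction [9] count dynamics that the interconnection may never excite. Passivity secures stability [7], and error bounds are known for special networks of identical subsystems [8]. The recent certificates of [10] apply to a chosen projection.

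Poort, Besselink, Fey and van de Wouw [1] reduce each subsystem within a low-order *abstraction* of its environment. As in [2, 3], robust performance analysis provides subsystem specifications that certify the result. These specifications do not predict the order needed to meet them. This leaves a basic question open: *does a low-order abstraction of the closed loop imply that low-order subsystems exist?* We show that the answer depends on which signals the abstraction describes.

Our first contribution concerns abstractions that include the port signals. For contractive interconnections, each subsystem can be replaced by a contractive model of the order of the abstraction, with an error linear in the abstraction error (Theorem 1). This gives an a priori bound in ordinary closed-loop Hankel singular values, with a numerical constant independent of the numbers of subsystems, states and ports (Corollary 1). Arbitrary stable interconnections are covered after adding states whose number does not depend on the accuracy (Corollary 2).

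Secondly, for static interconnections, we show that an abstraction of the external behaviour alone suffices (Theorem 2). The same frequency-dependent damping is added to all subsystems. This makes them compressible and barely changes the external behaviour. The resulting orders grow like $1/\varepsilon$, up to a logarithm.

Finally, we prove that this growth is unavoidable in the worst case, even for first-order external behaviour (Theorem 3). For every nonconstant external behaviour, a convex problem determines the asymptotic worst-case order within a factor $27/4$ (Theorem 4). Both lower bounds use many subsystems and extra external channels with zero response, and the second assumes reduced subsystems of bounded gain.

Several ingredients have precedents. Theorem 1 solves an approximate, two-sided version of the rational Leech problem [13] by standard $\mathcal H_\infty$ synthesis [12]. Recovering a passive model from a reduced auxiliary system is also the idea of [14]. The effect of frequency transformations on the Hankel singular values of a single system is studied in [15]. Our rational approximation step is Walsh's [16].

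Section 2 states the problem. Sections 3, 4 and 5 present the three contributions, and Section 6 concludes.

*Notation:* We write transfer functions in the variable $\lambda=(\omega_0-s)/(\omega_0+s)$, with $\omega_0>0$. This preserves order (McMillan degree), $\mathcal H_\infty$-norm and Hankel singular values. The open unit disc is $\mathbb D$, its boundary is $\mathbb T$, and $\langle f\rangle$ is the mean of $f$ over $\zeta=e^{i\theta}\in\mathbb T$. The set $\mathcal A$ consists of the matrix functions that are analytic near $\overline{\mathbb D}$ and real for real $\lambda$. Its rational elements form $\mathcal{RH}_\infty$. Blaschke products are finite. The symbols $C,c$ denote positive absolute constants that may change between occurrences.

## 2. Problem setting

### 2.1. Interconnected systems

Consider subsystems $\Sigma_j\in\mathcal{RH}_\infty$, $j=1,\dots,k$, with $m_j$ inputs and $p_j$ outputs. They are connected through $S\in\mathcal{RH}_\infty$ by
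$$
\begin{bmatrix}z\\u\end{bmatrix}=\begin{bmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{bmatrix}\begin{bmatrix}w\\y\end{bmatrix},\qquad y=\Sigma u,\qquad \Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_k).
$$
The external signals $w$ and $z$ have dimensions $m_C$ and $p_C$, and we put $n_e=m_C+p_C$. Subsystems in $\mathcal A$ will occur as intermediate objects.

**Assumption 1.** The interconnection is *stable*, i.e., $I-S_{22}\Sigma$ is invertible on $\overline{\mathbb D}$.

This assumption holds throughout. Define
$$
R=(I-S_{22}\Sigma)^{-1}S_{21},\qquad L=S_{12}(I-\Sigma S_{22})^{-1},\qquad M=(I-S_{22}\Sigma)^{-1}S_{22}.
$$
The *external behaviour* is $T=S_{11}+S_{12}\Sigma R$. The *condition number* of the interconnection is
$$
\max\{1,\ \|\Sigma\|_\infty\|M\|_\infty,\ \|\Sigma\|_\infty\|L\|_\infty\|R\|_\infty\}.
$$
A hat marks the corresponding objects for other subsystems $\hat\Sigma_j$ and the same $S$.

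**Lemma 1.** Let $\Sigma,\hat\Sigma\in\mathcal A$ and $\Delta=\hat\Sigma-\Sigma$. If the interconnection with $\hat\Sigma$ is stable, then
$$
\hat T-T=L\Delta R+L\Delta\hat M\Delta R. \tag{1}
$$
If $\|M\|_\infty\|\Delta\|_\infty\le\frac12$, then it is stable and $\|\hat T-T\|_\infty\le2\|L\|_\infty\|R\|_\infty\|\Delta\|_\infty$.

*Proof.* Subtracting the loop equations gives $\hat T-T=L\Delta\hat R$ and $\hat R-R=\hat M\Delta R$. For the second claim, use $I-S_{22}\hat\Sigma=(I-S_{22}\Sigma)(I-M\Delta)$, which gives $\hat R=(I-M\Delta)^{-1}R$. ∎

### 2.2. Known tools

We use two standard results.

**(F1) Unstructured reduction [11].** Let $G\in\mathcal{RH}_\infty$ have Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$. For each $r\ge0$, some stable model of order at most $r$ has error at most $2\sum_{i>r}\sigma_i$. For $r=0$ one can take the feedthrough $G_\infty$, the value at $s=\infty$.

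**(F2) Full-order synthesis [12].** Consider a generalized plant with $n$ states and no feedthrough from control to measurement. If some finite-order stabilizing controller achieves closed-loop norm below $\gamma$, then so does one of order at most $n$. It can be computed from linear matrix inequalities.

We also need a Bernstein-type inequality (cf. [17]). For $F\in\mathcal{RH}_\infty$ of order at most $r$, let $a_1,\dots,a_r\in\mathbb D$ be the reciprocals of its poles, padded with zeros. This list is closed under conjugation, and $F\prod_i(1-a_i\lambda)$ is a polynomial of degree at most $r$.

**Lemma 2.** For $|\lambda|\le1$,
$$
\|F'(\lambda)\|\le\|F\|_\infty\sum_{i=1}^r\frac{1-|a_i|^2}{|1-a_i\lambda|^2}.
$$
In particular, $\langle\|F'\|\rangle\le r\|F\|_\infty$.

*Proof.* Let $B=\prod_i(\lambda-\bar a_i)/(1-a_i\lambda)$. Fix $\lambda\in\mathbb D$ and put $K(\zeta)=(1-B(\lambda)\overline{B(\zeta)})/(1-\lambda\bar\zeta)$. Since $F/B$ and $1/B$ are analytic outside $\mathbb D$, including at infinity, Cauchy's formula gives
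$$
F'(\lambda)=\langle F\bar\zeta(1-\lambda\bar\zeta)^{-2}\rangle=\langle F\bar\zeta K^2\rangle .
$$
Now $\langle|K|^2\rangle=(1-|B(\lambda)|^2)/(1-|\lambda|^2)$. This is at most the stated sum, because $1-\prod x_i\le\sum(1-x_i)$ for $x_i\in[0,1]$. ∎

### 2.3. Problem statement

A *reduction with error $\varepsilon$* is a family $\hat\Sigma_j\in\mathcal{RH}_\infty$ whose interconnection through $S$ is stable and satisfies $\|\hat T-T\|_\infty\le\varepsilon$. We seek upper and lower bounds on the orders of the $\hat\Sigma_j$ in terms of unstructured models of the closed loop.

## 3. Reduction using abstracted port signals

### 3.1. The framework

Let $R_j$ be the $j$th block row of $R$ and $L_j$ the $j$th block column of $L$.

**Definition 1.** The *port maps* of subsystem $j$ are
$$
G_j^{\rm in}=\begin{bmatrix}R_j\\ \Sigma_jR_j\end{bmatrix},\qquad G_j^{\rm out}=\begin{bmatrix}L_j&L_j\Sigma_j\end{bmatrix}.
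$$
A *port abstraction* of order $r_j$, error $\eta_j$ and gain $g_j$, with $0<\eta_j\le g_j$, is a pair
$$
\check G_j^{\rm in}=\begin{bmatrix}\check R_j\\ \check Y_j\end{bmatrix},\qquad \check G_j^{\rm out}=\begin{bmatrix}\check L_j&\check Z_j\end{bmatrix}
$$
in $\mathcal{RH}_\infty$ whose orders sum to at most $r_j$, such that $\|G_j^\bullet-\check G_j^\bullet\|_\infty\le\eta_j$ and $\|G_j^\bullet\|_\infty\le g_j$ for $\bullet\in\{{\rm in},{\rm out}\}$.

Thus $G_j^{\rm in}$ maps $w$ to $(u_j,y_j)$, and $G_j^{\rm out}$ maps disturbances at these ports to $z$. The abstraction need not have any structure.

**Assumption 2.** $\|S_{22}\|_\infty\le1$ and $\|\Sigma_j\|_\infty\le1$ for all $j$.

Positive real subsystems with a passive coupling satisfy Assumption 2 in the scattering variables $(u\pm y)/\sqrt2$. This static change of variables preserves orders, and strictly contractive reduced models transform back to passive ones. The other blocks of $S$ are unrestricted and may contain frequency weights.

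**Algorithm 1.** *Reduction from port abstractions*

**Input:** A port abstraction for each subsystem.
**Output:** Models $\hat\Sigma_j$ of order at most $r_j$.

For each $j$, with the index omitted:

1. **Scaling.** Set $\delta=\eta/g$, $\gamma=1+\delta/2$ and $\alpha=(8g\eta)^{-1/2}$.
2. **Synthesis.** Find $X\in\mathcal{RH}_\infty$ of order at most $r$ with $\|H(X)\|_\infty<\gamma$, where
$$
H(X)=\begin{bmatrix}X&\alpha(X\check R-\check Y)\\ \alpha(\check LX-\check Z)&\alpha^2\check L(X\check R-\check Y)\end{bmatrix}.
$$
3. **Contraction.** Set $\hat\Sigma=X/(1+\delta)$.

The algorithm does not use the full subsystem model.

### 3.2. Error analysis

**Theorem 1.** Let $\Sigma_j\in\mathcal A$ satisfy Assumptions 1 and 2. Then step 2 is a feasible $\mathcal H_\infty$ synthesis problem with at most $r_j$ states, and $\|\hat\Sigma_j\|_\infty<1$. For any $J\subseteq\{1,\dots,k\}$, replacing $\Sigma_j$ by $\hat\Sigma_j$ for $j\in J$ gives a stable interconnection with
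$$
\|\hat T-T\|_\infty\le48\sum_{j\in J}g_j\eta_j .
$$

*Proof.* We omit the index $j$ in the first two steps.

*Step 1: feasibility.* Consider the generalized plant with disturbances $d_1,d_2$, control $v$, measurement $\mu$ and outputs $e_1,e_2$ given by
$$
\mu=d_1+\alpha\check Rd_2,\qquad e_1=v-\alpha\check Yd_2,\qquad e_2=\alpha\check Le_1-\alpha\check Zd_1 .
$$
The controller $v=X\mu$ yields the closed loop $H(X)$. The plant contains one copy of each abstraction, so it has at most $r$ states. It is stable and has no path from $v$ to $\mu$, so the stabilizing controllers are exactly the stable ones.

We have $\Sigma\check R-\check Y=[\Sigma\ \ {-I}](\check G^{\rm in}-G^{\rm in})$, which has norm at most $\sqrt2\eta$. The same bound holds for $\check L\Sigma-\check Z$, and $\|\check L\|_\infty\le2g$. Bounding each block gives
$$
\|H(\Sigma)\|_\infty\le\left\|\begin{bmatrix}1&\sqrt\delta/2\\ \sqrt\delta/2&\sqrt2/4\end{bmatrix}\right\|\le1+\frac{\delta/4}{1-\sqrt2/4}<\gamma .
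$$
The strict inequality also holds for a Taylor polynomial of $\Sigma$. By (F2), it holds for some $X$ of order at most $r$. Finally, $\|X\|_\infty<\gamma<1+\delta$.

*Step 2: local estimates.* We work pointwise on $\mathbb T$. Put $\Delta=\hat\Sigma-\Sigma$ and $E=X\check R-\check Y$. Then $(1+\delta)\Delta R=E+F$, where
$$
F=[X\ \ {-I}](G^{\rm in}-\check G^{\rm in})-\delta\Sigma R,\qquad\|F\|\le2\eta+\delta g=3\eta .
$$
The first block row of $H(X)$ gives $XX^H+\alpha^2EE^H\preceq\gamma^2I$. As $(1+\delta)^2-\gamma^2\ge\delta$, it follows that
$$
\alpha^2EE^H+\delta I\preceq(1+\delta)^2(I-\hat\Sigma\hat\Sigma^H).
$$
Write $E+F=[\alpha E\ \ \sqrt\delta I]\left[\begin{smallmatrix}I/\alpha\\F/\sqrt\delta\end{smallmatrix}\right]$. The last factor has squared norm at most $\alpha^{-2}+9\eta^2/\delta=17g\eta$. This proves the first of the inequalities
$$
(\Delta R)(\Delta R)^H\preceq17g\eta\,(I-\hat\Sigma\hat\Sigma^H),\qquad (L\Delta)^H(L\Delta)\preceq17g\eta\,(I-\hat\Sigma^H\hat\Sigma). \tag{2}
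$$
The second follows in the same way from the first block column of $H(X)$.

Next, $(1+\delta)L\Delta R=\check LE+(L-\check L)E+LF$. Since $\|\check LE\|\le\gamma/\alpha^2$ and $\|E\|\le\gamma/\alpha$,
$$
\|L\Delta R\|\le8g\eta+\eta\sqrt{8g\eta}+3g\eta\le14g\eta . \tag{3}
$$

*Step 3: stability.* Now let $\hat\Sigma$ be the block-diagonal matrix with the subsystems in $J$ replaced. Suppose $u=S_{22}\hat\Sigma u$ at a point of $\overline{\mathbb D}$. Then $\|u\|\le\|\hat\Sigma u\|$, which forces $u_j=0$ for $j\in J$. Hence $u=S_{22}\Sigma u$, and $u=0$ by Assumption 1.

*Step 4: the global error.* At a point of $\mathbb T$, let $\Xi=(I-\hat\Sigma^H\hat\Sigma)^{1/2}$ and $\Xi_*=(I-\hat\Sigma\hat\Sigma^H)^{1/2}$. The matrix
$$
U(\hat\Sigma)=\begin{bmatrix}\hat\Sigma&\Xi_*\\ \Xi&-\hat\Sigma^H\end{bmatrix} \tag{4}
$$
is unitary. Given a vector $x$, put $u=\hat M\Xi_*x$ and $y=\hat\Sigma u+\Xi_*x$. Then $u=S_{22}y$, so $\|u\|\le\|y\|$. Unitarity now gives $\|\Xi u-\hat\Sigma^Hx\|\le\|x\|$. Therefore $\|\Xi\hat M\Xi_*\|\le2$.

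Let $b=\sum_{j\in J}g_j\eta_j$. By (2), the full matrices factor as $\Delta R=\Xi_*V$ and $L\Delta=V'\Xi$, with $\|V\|^2,\|V'\|^2\le17b$. The second term of (1) is thus at most $34b$. By (3), the first is at most $14b$. ∎

**Remark 1.** The bound does not involve $\|M\|_\infty$, which hidden resonances can make arbitrarily large. By (2), each reduced subsystem makes its error only in directions in which it also dissipates energy.

### 3.3. A priori bounds in Hankel singular values

Stack the $G_j^{\rm in}$ vertically to form $G^{\rm in}$, and the $G_j^{\rm out}$ horizontally to form $G^{\rm out}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the Hankel singular values of $G=\operatorname{diag}(G^{\rm in},G^{\rm out})$. With $\|\cdot\|_F$ the Frobenius norm, put $g=\|G_\infty\|_F+2\sum_i\sigma_i$.

**Corollary 1.** Under Assumptions 1 and 2, for every $r\ge0$ and every
$$
\varepsilon>96\,g\sum_{i>r}\sigma_i
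$$
there is a reduction with error $\varepsilon$ whose subsystems are strictly contractive and of order at most $r$.

*Proof.* Suppose $r'$ of the $r$ largest values belong to $G^{\rm in}$. Write its Hankel operator as $\sum_i\sigma_i^{\rm in}x_iy_i^*$, with unit vectors $x_i,y_i$. The Hankel operator of $G_j^{\rm in}$ is obtained by applying a projection $\Pi_j$, and these projections are mutually orthogonal. By the best low-rank approximation property in the nuclear norm,
$$
t_j:=\sum_{i>r'}\sigma_i(G_j^{\rm in})\le\sum_{i>r'}\sigma_i^{\rm in}\|\Pi_jx_i\| .
$$
Minkowski's inequality gives $(\sum_jt_j^2)^{1/2}\le\sum_{i>r'}\sigma_i^{\rm in}$. The analogous estimate holds for $G^{\rm out}$ at order $r-r'$.

Reduce the port maps to these orders by (F1), and let $\eta_j$ be the sum of their two error bounds. Let $g_j$ be the corresponding sum at order zero, plus the larger of the two feedthrough norms. Then $\eta_j\le g_j$, and
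$$
\Big(\sum_j\eta_j^2\Big)^{1/2}\le2\sum_{i>r}\sigma_i,\qquad\Big(\sum_jg_j^2\Big)^{1/2}\le g .
$$
Add a small positive number to every $\eta_j$ and $g_j$. The claim follows from Theorem 1 and the Cauchy–Schwarz inequality. ∎

Assumption 2 can be removed by using subsystem abstractions that are only accurate enough to secure stability. Rescaling $y$ always achieves $\|M\|_\infty\le\frac12$.

**Corollary 2.** Let Assumption 1 hold with $\|M\|_\infty\le\frac12$. Let $\check\Sigma_j\in\mathcal{RH}_\infty$ have order $q_j$ and satisfy $\|\Sigma_j-\check\Sigma_j\|_\infty\le1$. For every $r\ge0$ and every
$$
\varepsilon>96\,(2+\|\Sigma\|_\infty)^2\,g\sum_{i>r}\sigma_i
$$
there is a reduction with error $\varepsilon$ and orders at most $r+3q_j$.

*Proof.* Absorb $\check\Sigma$ into $S$, leaving the contractive subsystems $\Sigma_j-\check\Sigma_j$. The new $S$ is stable by Lemma 1. Its $22$-block is $(I-M(\check\Sigma-\Sigma))^{-1}M$, which has norm at most one.

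The maps $R$ and $L$ are unchanged. Each port map is therefore multiplied by a block-triangular matrix with diagonal blocks $I$ and off-diagonal block $-\check\Sigma_j$. This matrix has order $q_j$ and norm at most $2+\|\Sigma\|_\infty$. Multiply the abstractions from the previous proof likewise, apply Theorem 1, and add $\check\Sigma_j$ back. ∎

The order in Corollary 1 is counted per subsystem. It cannot be lowered by more than a factor two, even on average.

**Proposition 1.** Let $\Sigma_j=\lambda^r$, $u_j=w/\sqrt k$ and $z=\sum_jy_j/\sqrt k$, so that $G$ has order $2r$. Every contractive reduction with error $\varepsilon$ has total order at least $(1-\varepsilon)kr$.

*Proof.* If $\hat\Sigma_j$ has order $r_j$, its coefficient of $\lambda^r$ is at most $\langle|\hat\Sigma_j'|\rangle/r\le r_j/r$, by Lemma 2. The average of these coefficients must be at least $1-\varepsilon$. ∎

## 4. Reduction using an abstraction of the external behaviour

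The port maps can have high order although $T$ has low order. From now on $S$ is *static*, and only an abstraction of $T$ is available.

Let $\varphi\in\mathcal A$ be a scalar function mapping $\overline{\mathbb D}$ into itself. Replacing every $\Sigma_j$ by $\Sigma_j\circ\varphi$ replaces $T,L,R,M$ by their compositions with $\varphi$. This *warping* preserves stability and does not increase the condition number. We choose $\varphi$ so that $T$ changes little, while the warped subsystems extend analytically beyond the disc.

### 4.1. Approximation of functions that extend beyond the disc

For $d:\mathbb T\to(0,1]$, $1$-Lipschitz in $\theta$, let $\Omega_d=\{t\zeta:0\le t\le1+d(\zeta)\}$, with boundary $\Gamma$.

**Lemma 3.** Let $0<\eta\le1$, and let $B$ be a real Blaschke product with $|B|\ge3/(\eta\min d)$ on $\Gamma$. For every $p\times m$ function $F\in\mathcal A$ analytic near $\Omega_d$, there is $\hat F\in\mathcal{RH}_\infty$ of order at most $\min(m,p)\deg B$ with
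$$
\|F-\hat F\|_\infty\le\eta\max_\Gamma\|F\| .
$$
Such a $B$ exists with $\deg B\le C\langle1/d\rangle\log\frac{3}{\eta\min d}$.

*Proof.* Let $\hat F$ be $B$ times the sum of the principal parts of $F/B$ at the zeros of $B$. It is real and stable, and each row and each column has order at most $\deg B$. For $\zeta\in\mathbb T$,
$$
F(\zeta)-\hat F(\zeta)=\frac{B(\zeta)}{2\pi i}\oint_\Gamma\frac{F(\mu)\,d\mu}{B(\mu)(\mu-\zeta)} .
$$
The curve $\Gamma$ has length at most $6\pi$ and distance $\min d$ from $\mathbb T$. This gives the error bound.

To construct $B$, traverse the circle in steps $\theta_{l+1}=\theta_l+d_l/2$, where $d_l=d(e^{i\theta_l})$. On step $l$ we have $d_l/2\le d\le3d_l/2$, so there are at most $6\pi\langle1/d\rangle+1$ steps. Let $b_l$ be the Blaschke factor with pole $\mu_l=(1+d_l)e^{i\theta_l}$. On the part of $\Gamma$ over step $l$ we have $|\mu-\mu_l|\le3d_l/2$, and hence
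$$
|b_l(\mu)|^2=1+\frac{(|\mu|^2-1)(|\mu_l|^2-1)}{|\mu-\mu_l|^2}\ge\frac{17}9 .
$$
Every Blaschke factor has modulus at least one on $\Gamma$. Multiply all $b_l$ and the factors with conjugate poles, and take a suitable power. ∎

### 4.2. Construction of the warping

Let $\check T\in\mathcal{RH}_\infty$ have order at most $r$, where $r\ge1$, and scale the external signals so that $\|\check T\|_\infty\le1$. With its reciprocal poles $a_i$, choose $D$ and $\varepsilon$ and define $N$ by
$$
D\ge2,\qquad|a_i|\le1-e^{-D},\qquad0<\varepsilon\le1/D,\qquad N=rD^2/\varepsilon . \tag{5}
$$
If the continuous-time poles have moduli in $[\omega_0/Q,\omega_0Q]$ and damping ratios at least $\delta_0$, one can take $D=\max\{2,\log(2Q/\delta_0)\}$.

**Lemma 4.** There are a function $d$ as in Section 4.1 and a function $\varphi\in\mathcal A$, analytic near $\Omega_d$, such that
$$
\varphi(\Omega_d)\subset\mathbb D,\qquad\|\check T\circ\varphi-\check T\|_\infty\le\varepsilon,\qquad\langle1/d\rangle\le CN,\qquad\min d\ge ce^{-D}/N .
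$$

*Proof.* Using principal powers, define
$$
f_i=\frac1{1-a_i\lambda},\qquad P=\sum_if_i^{\,1-1/D},\qquad\varphi=\lambda\exp\Big(-\frac{\varepsilon}{8eP}\Big).
$$
On $\overline{\mathbb D}$ we have $\frac12\le\operatorname{Re}f_i\le|f_i|\le e^D$. Taking the power therefore multiplies the modulus by a factor in $[1/e,\sqrt2]$. The cosine of the argument does not decrease, and it becomes at least $\sin(\pi/(2D))\ge1/D$. With $h=\sum_i|f_i|$, this gives
$$
|P|\le\sqrt2\,h,\qquad e\operatorname{Re}P\ge\max\Big\{\sum_i\operatorname{Re}f_i,\ h/D\Big\}. \tag{6}
$$
In particular, $\varphi(\overline{\mathbb D})\subset\mathbb D$.

*Accuracy.* Fix $\zeta\in\mathbb T$, and evaluate $P$, $h$ and $f_i$ there. The path $\zeta e^{-t/P}$, $0\le t\le\varepsilon/(8e)$, joins $\zeta$ to $\varphi(\zeta)$ within $\overline{\mathbb D}$. Its length is at most $\varepsilon/(8e|P|)\le1/(8h)$. Along it, each $|f_i|$ therefore grows by at most a factor two. Since $(1-|a_i|^2)|f_i|^2=2\operatorname{Re}f_i-1$ on $\mathbb T$, Lemma 2 and (6) give
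$$
\|\check T'\|\le8\sum_i\operatorname{Re}f_i\le8e|P|
$$
along the path. Hence $\|\check T(\varphi(\zeta))-\check T(\zeta)\|\le\varepsilon$.

*Extension.* Put $d=\varepsilon/(500Dh)$ on $\mathbb T$. It is $1$-Lipschitz, since $|\partial_\theta h|\le\sum_i|f_i|^2\le h^2$. The stated bounds on $d$ follow from $\langle|f_i|\rangle\le CD$ and $\frac12\le h\le re^D$.

Let $\lambda=(1+t)\zeta$ with $0\le t\le d(\zeta)$, and let $h=h(\zeta)$. Then $f_i(\lambda)=f_i(\zeta)/(1-x_i)$ with $|x_i|\le1/(500D)$. The powers thus remain analytic, and
$$
|P(\lambda)-P(\zeta)|\le\frac{2\sqrt2\,h}{500D}\le\frac h{2eD}.
$$
So $\operatorname{Re}P(\lambda)\ge h/(2eD)$ and $|P(\lambda)|\le2h$. As $64e^2<500$, we obtain
$$
\log|\varphi(\lambda)|\le t-\frac{\varepsilon}{64e^2Dh}<0. \qquad∎
$$

### 4.3. Order bounds

**Theorem 2.** Let $S$ be static, let Assumption 1 hold, and let $\check T,D,\varepsilon,N$ be as in (5).

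(a) If the condition number is at most $\kappa$, there is a reduction with error $2\|T-\check T\|_\infty+4\varepsilon$, with $\|\hat\Sigma_j\|_\infty\le2\|\Sigma_j\|_\infty$, and with orders at most
$$
C\min(m_j,p_j)\,N\big(D+\log(\kappa N)\big).
$$

(b) If $\|S\|\le1$ and all subsystems are contractive, there is a strictly contractive reduction with the same error and with orders at most
$$
C\,n_eN\big(D+\log(n_eN)\big).
$$

Neither bound involves the number of subsystems or their orders. The bound in (b) involves no internal quantity at all.

*Proof.* Take $\varphi$ and $d$ from Lemma 4. Warping increases the distance from any external behaviour to $\check T$ by at most $\varepsilon$.

(a) Each $\Sigma_j\circ\varphi$ is bounded by $\|\Sigma_j\|_\infty$ on $\Omega_d$. Approximate it by Lemma 3 with $\eta=\varepsilon/(2\kappa)$. Lemma 1, applied to the warped interconnection, gives stability and $\|\hat T-T\circ\varphi\|_\infty\le\varepsilon$. Thus $\|\hat T-\check T\|_\infty\le\|T-\check T\|_\infty+2\varepsilon$, and the claim follows.

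(b) We make four changes, each increasing the distance to $\check T$ by at most $\varepsilon$.

First, multiply $\Sigma$ by a constant slightly below one, using Lemma 1. Then introduce new port variables $(u^0,y^0)$ through
$$
\begin{bmatrix}y_j\\u_j^0\end{bmatrix}=U(\Sigma_j(0))\begin{bmatrix}u_j\\y_j^0\end{bmatrix},
$$
with $U$ as in (4). On subsystems, this acts as the standard Möbius automorphism of the open matrix unit ball that sends $\Sigma_j(0)$ to zero. It preserves orders and the external behaviour. The new $S$ is well defined because $\|S_{22}\Sigma(0)\|<1$, and it is contractive because $U$ is unitary.

In the new variables, Schwarz's lemma gives $\|\Sigma(\lambda)\|\le|\lambda|$, and hence $\|G(\lambda)\|\le\sqrt2/(1-|\lambda|)$. The $n$th Taylor coefficient of $G$ has rank at most $n_e$. By Cauchy's estimate, its Frobenius norm is at most $C\sqrt{n_e}\,(n+1)$.

Second, replace $\lambda$ by $\rho\lambda$ in all subsystems, where $1-\rho=\varepsilon/(2re^D)$. This costs at most $\varepsilon$, because $\|\check T'\|_\infty\le2re^D$ by Lemma 2. Summing the Taylor series and using Minkowski's inequality, we find positive bounds $g_j$ on the resulting port maps with
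$$
\sum_jg_j^2\le Cn_e(1-\rho)^{-4}.
$$

Third, warp by $\varphi$. The port maps are now bounded by $g_j$ on $\Omega_d$. Since $G_j^{\rm in}$ has $m_C$ columns and $G_j^{\rm out}$ has $p_C$ rows, Lemma 3 provides port abstractions of order $n_e\deg B$ and error $\eta g_j$.

Fourth, apply Theorem 1 with $\eta=c\,\varepsilon(1-\rho)^4/n_e$. Its error is at most $\varepsilon$, and Lemma 3 gives the stated order. In the original variables the reduced subsystems are still strictly contractive, so the interconnection is stable. ∎

**Remark 2.** The subsystems must now be replaced together, since their individual errors may be large and cancel. Separate error specifications, as in [2, 3], cannot achieve such a bound. Take $z=(\Sigma_1-\Sigma_2)w$ with $\Sigma_1=\Sigma_2=\lambda^n$. Such specifications admit leaving $\Sigma_2$ unreduced. Any tolerance below one then forces $\hat\Sigma_1$ to have order at least $n$, by Rouché's theorem. The bound of Theorem 2(a) is independent of $n$.

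## 5. Lower bounds and the price of structure

### 5.1. Interconnections that enforce algebraic relations

A static interconnection can force its reduced subsystems to satisfy prescribed equations approximately.

**Lemma 5.** Let $x_1,\dots,x_n\in\mathcal{RH}_\infty$ be scalar and contractive. Suppose they satisfy at most $n$ given relations, each of the form
$$
x_ax_b=x_c\qquad\text{or}\qquad c_0+\sum_ic_ix_i=0,\quad c_i\in[-1,1].
$$
Let $T$ be a $p_C\times m_C$ matrix with entries among the $x_i$, let $n_e=m_C+p_C$, and let $m,K\ge1$. Then there is a stable static interconnection with the following properties.

1. Its subsystems are contractive, with at most $m$ inputs and $m$ outputs. Its external behaviour is $\operatorname{diag}(T,0)$, and its condition number is at most $CK(n(m+n_e))^4$.
2. Every reduction with error $\varepsilon$ contains scalar subsystems $\hat x_i$ and $m\times m$ subsystems $\hat X_i$ such that, on $\overline{\mathbb D}$ and with $\eta=3\varepsilon/K$,
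$$
|\hat x_a\hat x_b-\hat x_c|\le\eta(1+|\hat x_a|),\qquad\Big|c_0+\sum_ic_i\hat x_i\Big|\le\eta,\qquad\|\hat X_i-\hat x_iI\|\le\eta
$$
for all given relations and all $i$. Replacing each entry $x_i$ of $T$ by $\hat x_i$ changes $T$ by at most $\varepsilon+n_e\eta$.

*Proof.* Add external inputs $w_0,\dots,w_m$ to those of $T$. For each $i$ and each scalar external input $v$, include a copy $x_{i,v}$ of $x_i$ driven by $v$. Form the outputs of $T$ by summing outputs of these copies. Let $\hat x_i$ be the reduced version of $x_{i,w_0}$.

Now add the following *tests*. Each is a signal that vanishes in the original interconnection, and $K$ times this signal is made an external output. In a reduction, the response of each test is therefore at most $\varepsilon/K$.

- *Copies.* For $v\ne w_0$, drive a new copy of $x_i$ by $w_0+v$, and subtract the outputs of $x_{i,w_0}$ and $x_{i,v}$. The responses to $w_0$ and $v$ give $|\hat x_{i,v}-\hat x_i|\le2\varepsilon/K$.
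- *Products.* Drive a new copy of $x_b$ by the output of $x_{a,w_0}$ plus $w_1$, and subtract the outputs of $x_{c,w_0}$ and $x_{b,w_1}$. Its reduced version $\tilde x_b$ satisfies $|\tilde x_b\hat x_a-\hat x_c|\le\varepsilon/K$ and $|\tilde x_b-\hat x_b|\le3\varepsilon/K$.
- *Linear relations.* Combine $w_0$ and the outputs of the $x_{i,w_0}$ with the given coefficients.
- *Matrices.* Drive $X_i=x_iI_m$ by $(w_1,\dots,w_m)$, and subtract the vector of outputs of $x_{i,w_1},\dots,x_{i,w_m}$.

Together these give property 2.

No signal passes through more than two subsystems, so $S_{22}\Sigma S_{22}=0$. The interconnection is thus stable, with $M=S_{22}$, $R=(I+S_{22}\Sigma)S_{21}$ and $L=S_{12}(I+\Sigma S_{22})$. The dimensions of $S$ are at most $Cn(m+n_e)$. The entries of $S_{21}$ and $S_{22}$ are bounded by one, and those of $S_{12}$ by $K$. This gives property 1. ∎

**Theorem 3.** Let $m,r\ge1$, $0<\varepsilon\le\frac14$ and $\kappa\ge(m/\varepsilon)^C$. There is a stable static interconnection with external behaviour $\operatorname{diag}(\lambda^r,0)$, condition number at most $\kappa$, and at most $m$ inputs and $m$ outputs per subsystem, for which every reduction with error $\varepsilon$ has a subsystem of order at least
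$$
c\,\frac{mr}{\varepsilon}\log\kappa .
$$

*Proof.* Let $\nu$ be the largest integer with $2^\nu\le(\log\kappa)/(40\varepsilon)$. Apply Lemma 5 to $x_i=\lambda^{r2^i}$, $0\le i\le\nu$, with the relations $x_i^2=x_{i+1}$, with $T=x_0$ and with $K=\sqrt\kappa$. For $C$ large, $\nu\ge0$ and the condition number is at most $\kappa$. Also $(1-2\varepsilon)^{2^{\nu+1}}\ge\kappa^{-1/5}$.

We claim that $\hat x_i$ has $r2^i$ zeros in $\mathbb D$ and that $|\hat x_i|\ge(1-2\varepsilon)^{2^{i+1}-1}$ on $\mathbb T$. For $i=0$ this follows from $|\hat x_0-\lambda^r|\le2\varepsilon$. If it holds for some $i<\nu$, then $|\hat x_i|^2\ge\kappa^{-1/5}$ on $\mathbb T$, and so
$$
|\hat x_{i+1}-\hat x_i^2|\le2\eta\kappa^{1/5}|\hat x_i|^2\le2\varepsilon|\hat x_i|^2 .
$$
Rouché's theorem gives the claim for $i+1$.

Since $|\hat x_\nu|>\eta$ on $\mathbb T$, the segment from $\hat x_\nu I$ to $\hat X_\nu$ consists of invertible matrices there. So $\det\hat X_\nu$ has $mr2^\nu$ zeros in $\mathbb D$. The order of $\hat X_\nu$ is at least the degree of its determinant. ∎

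Here $D=2$, so for $\kappa\ge(mr/\varepsilon)^C$ the bound matches Theorem 2(a) up to an absolute constant. For $r=1$, the external behaviour has a single nonzero Hankel singular value. Corollary 1 therefore has no counterpart for general stable interconnections in the singular values of $T$ alone.

### 5.2. The price of an arbitrary external behaviour

**Definition 2.** Consider all stable static interconnections with external behaviour $\operatorname{diag}(T,0)$, for a zero block of any size, with condition number at most $\kappa$ and with at most $m$ inputs and $m$ outputs per subsystem. The *price of structure* $\mathcal N(T,m,\varepsilon,\kappa)$ is the least $n$ such that each of them has a reduction with error $\varepsilon$, with $\|\hat\Sigma\|_\infty\le2\|\Sigma\|_\infty$ and with all orders at most $n$.

For a scalar $\psi\in\mathcal A$, put $\xi_\psi(\zeta)=\operatorname{Re}(\bar\zeta\psi(\zeta))$. To first order, the warping $\lambda-\varepsilon\psi$ moves $\zeta$ inward by $\varepsilon\xi_\psi$ and changes $T$ by $\varepsilon|\psi|\|T'\|$. The fields $-\psi$ with $\xi_\psi\ge0$ are generators of semigroups of self-maps of the disc [18].

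**Definition 3.** Call $\psi$ *admissible* if $\xi_\psi>0$ and $|\psi|\,\|T'\|\le1$ on $\mathbb T$. The *warping cost* of $T$ is
$$
\mathcal W(T)=\inf\{\langle1/\xi_\psi\rangle:\ \psi\text{ admissible}\}.
$$

This is a convex problem. From $\xi_\psi\le|\psi|$ and the choice $\psi=\lambda/\|T'\|_\infty$ we get
$$
\langle\|T'\|\rangle\le\mathcal W(T)\le\|T'\|_\infty .
$$
The left side is the length of the Nyquist curve divided by $2\pi$.

**Theorem 4.** Fix $m\ge1$ and a nonconstant $T\in\mathcal{RH}_\infty$, scaled so that $\|T\|_\infty\le1$. If $\varepsilon\to0$ and $\log\kappa/\log(1/\varepsilon)\to\infty$, then
$$
\Big(\frac4{27}-o(1)\Big)\frac{m\,\mathcal W(T)}{\varepsilon}\log\kappa\ \le\ \mathcal N(T,m,\varepsilon,\kappa)\ \le\ \big(1+o(1)\big)\frac{m\,\mathcal W(T)}{\varepsilon}\log\kappa .
$$
The upper bound is attained by a common warping followed by open-loop approximation.

*Proof.* Let $\mathsf P_\rho$ denote convolution with the Poisson kernel of radius $\rho$. We use two elementary facts. First, checking on monomials shows that
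$$
(\mathsf P_\rho\xi_\psi)(\zeta)=\rho^{-1}\operatorname{Re}(\bar\zeta\psi(\rho\zeta))-(\rho^{-1}-\rho)\psi(0)\operatorname{Re}\zeta . \tag{7}
$$
Second, there are real Blaschke products $B_1,B_2,\dots$ and numbers $\beta_i>0$ such that the functions $t_i=|B_i'|/\beta_i$ are uniformly dense among the positive continuous functions that are even in $\theta$. Indeed, $|B'|$ on $\mathbb T$ is the sum of the Poisson kernels of the zeros of $B$. One approximates a given $t$ by $\mathsf P_\rho t$ with rational $\rho$, and then by a symmetric Riemann sum with rational weights. Note that $\deg B_i=\beta_i\langle t_i\rangle$.

Fix a small $\vartheta>0$.

*Upper bound.* Fix an admissible $\psi$, write $\xi=\xi_\psi$, and put
$$
\varphi=\lambda-(1-\vartheta)\varepsilon\psi,\qquad d=(1-2\vartheta)\varepsilon\xi .
$$
On $\Gamma$ we have $|\varphi|=1-\vartheta\varepsilon\xi+O(\varepsilon^2)$. For small $\varepsilon$, the maximum principle gives $\varphi(\Omega_d)\subset\mathbb D$. Also $\|T\circ\varphi-T\|_\infty\le(1-\vartheta)\varepsilon+O(\varepsilon^2)$.

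By Lemma 1, it suffices to approximate each $\Sigma_j\circ\varphi$ by Lemma 3 with $\eta=\vartheta\varepsilon/(4\kappa)$. Choose $i$ with $(1-\vartheta)/\xi\le t_i\le1/\xi$. For small $\varepsilon$,
$$
\log|B_i|=d\,|B_i'|+O(\varepsilon^2)\ge(1-3\vartheta)\beta_i\varepsilon\quad\text{on }\Gamma .
$$
Since $\log(3/(\eta\min d))=(1+o(1))\log\kappa$, we can take for $B$ a power of $B_i$ of degree at most
$$
(1+o(1))\frac{\langle1/\xi\rangle\log\kappa}{(1-3\vartheta)\varepsilon}.
$$
As $\vartheta$ and $\psi$ are arbitrary, the upper bound follows.

*Lower bound.* We work along a sequence that attains the lower limit, and pass to subsequences freely.

*Step 1: the interconnection.* Put $\ell=(1-\vartheta)\log\kappa$, $\nu_0=\lceil\ell/\varepsilon^2\rceil$ and $\nu_i=\lceil\ell/(\beta_i\varepsilon)\rceil$. Let $J\to\infty$ so slowly that $J$, $\deg B_i$ and $1/\beta_i$ are at most $1/\varepsilon$ for $i\le J$. Apply Lemma 5 to the following functions and relations.

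- The powers $\lambda^l$, $l\le\nu_0$, and $B_i^l$, $l\le\nu_i$, $i\le J$. Each is linked to the preceding power by a product relation.
- For each $f=p/q$ in lowest terms among the entries of $T$ and $B_1,\dots,B_J$, the functions $f\lambda^l$, $0\le l\le\deg f$. These come with their product relations and with the identity $qf=p$, written as a scaled linear relation.

There are $n=O(\ell/\varepsilon^3)=\kappa^{o(1)}$ functions. We can thus take $K=\kappa^{1-o(1)}$ while keeping the condition number at most $\kappa$. Then $n\eta e^\ell\to0$. Consider any reduction as in Definition 2. Its subsystems have norm at most two.

*Step 2: the reduction is nearly a warping.* Let $\tilde\varphi$ be the reduced version of $\lambda$, and $\hat x_l$ that of $\lambda^l$. Then $|\hat x_{l+1}-\tilde\varphi\hat x_l|\le3\eta$. Wherever $|\tilde\varphi|\ge1$, this gives $|\hat x_l/\tilde\varphi^l-1|\le3l\eta\le\frac12$, and hence $|\tilde\varphi|^{\nu_0}\le4$. So $\varphi=4^{-1/\nu_0}\tilde\varphi$ maps $\overline{\mathbb D}$ into itself, and $\varphi-\tilde\varphi=O(\varepsilon^2/\ell)$.

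For each fixed $f=p/q$ above, the relations give $q(\tilde\varphi)\hat f-p(\tilde\varphi)=O(\eta)$. Since $q$ has no zeros near $\overline{\mathbb D}$, we get $\hat f=f\circ\tilde\varphi+O(\eta)$. Therefore
$$
\|T\circ\varphi-T\|_\infty\le(1+o(1))\varepsilon . \tag{8}
$$
For fixed $i$, both $B_i\circ\tilde\varphi$ and $\hat B_i$ are bounded by $1+o(1/\nu_i)$. The errors along the chain of powers thus sum to $O(\nu_i\eta)$. Eventually, the $m\times m$ subsystem $\hat X$ that corresponds to $B_i^{\nu_i}$ satisfies
$$
\|\hat X-(B_i\circ\tilde\varphi)^{\nu_i}I\|_\infty\le e^{-\ell}. \tag{9}
$$

*Step 3: normalization.* By Montel's theorem, $\varphi\to\chi$ locally uniformly, and $T\circ\chi=T$. Hence $\chi$ is a nonconstant self-map of $\mathbb D$. Its iterates satisfy the same equation, which has finitely many analytic solutions because $T$ is rational and nonconstant. Two iterates therefore coincide. By the identity theorem some iterate is the identity, so $\chi$ is a real Möbius automorphism.

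Composing all reduced subsystems with $\chi^{-1}$ preserves their orders, (8) and (9). We may thus assume $\varphi\to\lambda$. Then $\langle|\varphi-\zeta|^2\rangle\le2-2\varphi'(0)\to0$. The radial maximal function is bounded from $H^2$ to $L^2$ [19]. So, uniformly for $\zeta$ outside a set of measure $o(1)$,
$$
\sup_{0\le\rho\le1}|\varphi(\rho\zeta)-\rho\zeta|=o(1). \tag{10}
$$

*Step 4: choice of a test function.* Put $\psi_\varepsilon=(\lambda-\varphi)/\varepsilon$ and $\xi_\varepsilon=\xi_{\psi_\varepsilon}$. On $\mathbb T$ we have $\varepsilon\xi_\varepsilon\ge1-|\varphi|\ge0$. On each circle $|\lambda|=\rho<1$ free of zeros of $T'$, (8) gives $|\psi_\varepsilon|\|T'\|\le1+o(1)$. By the maximum principle and Montel's theorem, $\psi_\varepsilon\to\psi_*$ locally uniformly, with $|\psi_*|\|T'\|\le1$ on $\mathbb D$. For $\rho<1$, define
$$
\psi(\lambda)=\rho^{-1}\psi_*(\rho\lambda)+(|\psi_*(0)|+1)(\rho^{-1}-\rho)\lambda,\qquad\xi=\xi_\psi .
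$$
By (7), eventually $\xi>\mathsf P_\rho\xi_\varepsilon\ge0$.

We have $\limsup_{\rho\to1}\sup_\zeta\|T'(\zeta)\|/\|T'(\rho\zeta)\|\le1$. To see this, factor out the zeros $\zeta_0\in\mathbb T$ of $T'$ and use $|\rho\zeta-\zeta_0|^2\ge\rho|\zeta-\zeta_0|^2$. We can therefore fix $\rho$ so that $\psi/(1+\vartheta)$ is admissible. Then $A:=\langle1/\xi\rangle\ge\mathcal W(T)/(1+\vartheta)$.

Let $t_*=(\mathsf P_\rho\xi^{-2})^{1/2}$. Jensen's inequality and the symmetry of $\mathsf P_\rho$ give
$$
\langle t_*\rangle\ge A,\qquad\langle t_*^2\xi_\varepsilon\rangle=\langle\xi^{-2}\mathsf P_\rho\xi_\varepsilon\rangle\le A .
$$
Fix $i$ such that $t=t_i$ satisfies $(1-\vartheta)t_*/3\le t\le t_*/3$. The tangent inequality $(1-x)_+^2\ge\frac89-\frac43x$ now yields
$$
\big\langle t(1-t\xi_\varepsilon)_+^2\big\rangle\ge\frac{4-8\vartheta}{27}A . \tag{11}
$$

*Step 5: a length–area estimate.* For this $i$, let $\Phi=\det\hat X$, and let $v$ be $-\log|\Phi|/(m\ell)$ truncated to the interval $[0,1]$. Since $\Phi$ takes each value at most $\deg\Phi$ times,
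$$
\iint_{\mathbb D}|\nabla v|^2\le\frac{\deg\Phi}{(m\ell)^2}\iint_{e^{-m\ell}<|\mu|<1}\frac1{|\mu|^2}=\frac{2\pi\deg\Phi}{m\ell}. \tag{12}
$$
By (9), all singular values of $\hat X$ are within $e^{-\ell}$ of $|B_i\circ\tilde\varphi|^{\nu_i}$, and so is their geometric mean. Hence $v$ differs by at most $(\log2)/\ell$ from the truncation of $-(\nu_i/\ell)\log|B_i\circ\tilde\varphi|$.

Let $\zeta$ satisfy (10). The function $\log|B_i|$ vanishes on $\mathbb T$ and has radial derivative $\beta_it$ there. On the segment from $\zeta_1=(1-\varepsilon/t(\zeta))\zeta$ to $\zeta$, it follows that
$$
-\frac{\nu_i}{\ell}\log|B_i\circ\tilde\varphi|=(1+o(1))\frac{t(\zeta)}\varepsilon(1-|\varphi|)+o(1).
$$
At the outer end, this gives $v(\zeta)\le(1+o(1))t\xi_\varepsilon+o(1)$. At the inner end, the Schwarz–Pick lemma and $\varphi(0)\to0$ give $1-|\varphi(\zeta_1)|\ge(1-o(1))\varepsilon/t$, so $v(\zeta_1)\ge1-o(1)$.

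Apply the Cauchy–Schwarz inequality on each segment, of length $\varepsilon/t$, and integrate over $\zeta$. The exceptional set contributes only $o(1)$ to the mean in (11), because its integrand is bounded. Thus
$$
\iint_{\mathbb D}|\nabla v|^2\ge\frac{2\pi}\varepsilon\Big(\big\langle t(1-t\xi_\varepsilon)_+^2\big\rangle-o(1)\Big).
$$
Combining this with (11) and (12), the order of $\hat X$ is at least
$$
\deg\Phi\ge\frac{m\ell}{\varepsilon}\left(\frac{4-8\vartheta}{27(1+\vartheta)}\mathcal W(T)-o(1)\right).
$$
Letting $\vartheta\to0$ completes the proof. ∎

### 5.3. An example with two time scales

The factor $D^2$ in Theorem 2(a) is also necessary. Consider the second-order system
$$
T=\operatorname{diag}\Big(\lambda,\ \frac{\lambda-a}{1-a\lambda}\Big),\qquad a=1-e^{-D},\quad D\ge2 .
$$
For admissible $\psi$, the maximum principle gives $|\psi(0)|\le1$ and $|\psi(a)|\le1-a^2$. Taking $\rho=a$ and $\zeta=1$ in (7) yields $\langle\xi_\psi|1-a\zeta|^{-2}\rangle\le2/a$. By the Cauchy–Schwarz inequality,
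$$
\mathcal W(T)\ge\frac a2\big\langle|1-a\zeta|^{-1}\big\rangle^2\ge cD^2 .
$$
The order of $T$ alone thus does not determine the price of structure. Its time-scale separation matters too.

## 6. Conclusions

A low-order abstraction of the closed loop does imply low-order subsystems, at a cost that depends on the signals it describes. If it includes the port signals, each subsystem of a contractive interconnection needs only the order of the abstraction, with an a priori error bound in closed-loop Hankel singular values. Other stable interconnections are covered with additional states whose number is independent of the accuracy. If only the external behaviour of a static interconnection is abstracted, a common frequency warping yields orders independent of the number and orders of the subsystems. In the regime of Theorem 4, no method with the stated gain bound improves its worst-case order by more than a factor $27/4$.

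The constants have not been optimized, and the orders in Theorem 2 are too large to serve as practical estimates. The lower bounds use a growing number of subsystems and external outputs. It remains open how much smaller the price is when these numbers are fixed.

## References

[1] L. Poort, B. Besselink, R. H. B. Fey, N. van de Wouw, "Efficient reduction of interconnected subsystem models using abstracted environments," arXiv:2501.11406, 2025.

[2] L. A. L. Janssen, B. Besselink, R. H. B. Fey, N. van de Wouw, "Modular model reduction of interconnected systems: A robust performance analysis perspective," *Automatica*, 2024.

[3] H. Zhang et al., "Modular model order reduction for inverter-based power systems with stability and accuracy guarantees," arXiv:2610.02477, 2026.

[4] H. Sandberg, R. M. Murray, "Model reduction of interconnected linear systems," *Optimal Control Appl. Methods*, 2009.

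[5] A. Vandendorpe, P. Van Dooren, "Model reduction of interconnected systems," in *Model Order Reduction: Theory, Research Aspects and Applications*, Springer, 2008.

[6] L. Li, F. Paganini, "Structured coprime factor model reduction based on LMIs," *Automatica*, 2005.

[7] L. Poort, B. Besselink, R. H. B. Fey, N. van de Wouw, "Balancing-based reduction for interconnected passive systems," *IEEE Trans. Control Syst. Technol.*, 2024.

[8] X. Cheng, J. M. A. Scherpen, B. Besselink, "Balanced truncation of networked linear passive systems," *Automatica*, 2019.

[9] T. Reis, T. Stykel, "A survey on model reduction of coupled systems," in the same volume as [5].

[10] N. Leiter, D. Zelazo, "Interface-preserving $\mathcal H_\infty$ model reduction of network systems," arXiv:2611.12583, 2026.

[11] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, 1984.

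[12] P. Gahinet, P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, 1994.

[13] A. E. Frazho, S. ter Horst, M. A. Kaashoek, "State space formulas for stable rational matrix solutions of a Leech problem," *Indag. Math.*, 2014.

[14] T. Breiten, B. Unger, "Passivity preserving model reduction via spectral factorization," *Automatica*, 2022.

[15] S. Koshita, M. Abe, M. Kawamata, "Analysis of second-order modes of linear discrete-time systems under bounded-real transformations," *IEICE Trans. Fundamentals*, 2007.

[16] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 1935.

[17] P. Borwein, T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, 1996.

[18] E. Berkson, H. Porta, "Semigroups of analytic functions and composition operators," *Michigan Math. J.*, 1978.

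[19] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.
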